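\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=2em,itemsep=0.2em,topsep=0.3em}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal H}\newcommand{\CC}{\mathcal C}\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}\newcommand{\QQ}{\mathcal Q}\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}\newcommand{\ZZ}{\mathbb Z}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\norm}[1]{\lVert #1\rVert}
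\newcommand{\dd}{\,\mathrm d}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lin}{lin}\DeclareMathOperator{\ran}{ran}\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\title{Stochastic Trends and Cointegration under Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Cointegration theory describes a nonstationary series as a random walk plus a stationary component. This
description fails for quantile functions and covariance operators, because a centred random walk can stay in a
convex cone only along the cone's largest linear subspace. We prove a representation theorem that takes its
place. A Hilbert-space autoregression with unit roots is returned to the cone after each step by any rule that
increases the distance to no point of the cone, such as projection or monotone rearrangement. With finitely many
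unit roots, the number of surviving trends equals the dimension of the intersection of the cone with the
unit-root space. Under two geometric conditions, and with any number of unit roots, the corrections vanish on
average, the cointegrating relations are those of the linear model, and the trend converges to a reflected
Brownian motion that does not depend on the rule. The two conditions are necessary for any constrained process
to reproduce the linear model in this sense. The cone need not have an interior point. Quantile functions can
therefore carry any number of stochastic trends in shape. A reflected limit also exists for orders of integration
above one, whereas below one the corrections can overwhelm the trend.
\end{abstract}

\section{Introduction}\label{sec_intro}
The analysis of nonstationary time series rests on the Granger--Johansen representation, which splits an
autoregression with unit roots into a random walk and a stationary component. The representation has been
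extended to curves \citep{BeareSeoSeo2017,BeareSeo2020,FranchiParuolo2020}, where it underlies inference on the
number of common trends \citep{NielsenSeoSeong2023}. A leading motivation for this work is the persistent movement
of entire distributions \citep{ChangKimPark2016,SeoNam2026}.

For distributions, however, the representation conflicts with the sample space. \citet{Beare2017} showed that a
linear model for densities cannot contain a stochastic trend. \citet{Seo2026} found the general obstruction. If a
square-integrable process takes values in a closed convex cone and has centred stationary increments, its
normalized limits lie in the largest linear subspace of the cone. Quantile functions can then trend only in
location, and covariance operators cannot trend at all. The same paper shows that Gaussian stationary components
are confined to that subspace as well. One response is to change the linear structure
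\citep{SeoBeare2019}. That leaves open what a stochastic trend in dispersion or skewness is when distributions
are compared in the Wasserstein metric, which is the $L^2$ distance between quantile functions.

We answer this question for the model obtained by following the linear equation and repairing each infeasible
value. The repair may be a projection, a monotone rearrangement, or any other rule that increases the distance to
no feasible point. \citet{Seo2026} remarks that rearranged curves cease to obey the additive dynamics. We show
precisely what is kept and what is lost. Theorem~\ref{thm_count} counts the trends that survive.
Theorem~\ref{thm_main}, the main result, shows that under two geometric conditions the one-step dynamics and the
cointegrating relations are asymptotically linear, while the random walk becomes a reflected random walk whose
limit is the same for all repairs. Corollary~\ref{cor_iff} shows that no constrained process can reproduce the
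linear model without these conditions. Theorem~\ref{thm_binding} treats constraints that continue to bind on the
stationary component, and Theorem~\ref{thm_order} shows that one is the lowest order of integration at which such
a theory is possible.

Reflected limits are familiar in low dimensions. \citet{Cavaliere2005} and \citet{BykhovskayaDuffy2024} obtain
them for bounded and censored scalar series. \citet{DuffyEtAl2022} prove a Granger--Johansen theorem for vector
autoregressions with one censored or kinked variable, allowing more general feedback than we do. In finite
dimensions, reflection in a convex set is a continuous function of the driving path, and projection schemes
converge to it \citep{Tanaka1979,Slominski2001}. That theory uses a ball inside the set to bound the total size of
the corrections. The quantile cone contains no ball, and we show that its solution map is not even locally bounded.
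In Hilbert space, \citet{Rascanu1996} and \citet{BensoussanRascanu1997} developed generalized solutions of
reflected equations in continuous time. We borrow from that theory the idea of testing a process against feasible
points, and we do not claim the existence of a reflected process as new. \citet{DelarueHammersley2025} construct a
reflected stochastic heat equation by repeated rearrangement, with Gaussian noise and with compactness supplied by
the Laplacian. Our contribution is a representation and invariance principle for an arbitrary closed convex set
and an arbitrary improving repair, with cointegration, dependent non-Gaussian errors, two moments, and no smoothing.

We work in a real separable Hilbert space $\HH$ and start from the linear equation
\begin{equation}\label{eq_linear}
X_t=AX_{t-1}+u_t,\qquad t=1,\ldots,T,
\end{equation}
where $A$ has unit roots and $\{u_t\}$ is stationary. All proofs are in Appendix~\ref{app_proofs}.

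\section{Repaired autoregressions}\label{sec_model}
\subsection{Geometry and the linear model}
Let $\CC\subseteq\HH$ be a closed convex set containing zero. A sample of size $T$ is constrained to lie in
$\CC_T=T^{1/2}\CC$. In the main case $\CC$ is a cone, so $\CC_T=\CC$ and the model does not depend on $T$. The
scaling, which follows \citet{Cavaliere2005}, serves only to include other sets, such as the set of densities.
Write $\CC^*=\{h:\ip hc\ge0\text{ for all }c\in\CC\}$ and, for a cone, $\lin(\CC)=\CC\cap(-\CC)$. The metric
projection onto a closed convex set $F$ is $\Pi_F$. The quantile cone $\QQ$ consists of the nondecreasing
functions in $L^2(0,1)$. The symbol $\Rightarrow$ denotes weak convergence in the Skorokhod space of $\HH$-valued
paths on $[0,1]$.

Let $V$ be a closed subspace of $\HH$, of finite or infinite dimension, with orthogonal projection $P$. We call
it the unit-root space and write $x^\perp=x-Px$.

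\begin{assumption}[Cointegrated linear model]\label{ass_model}
The operator in \eqref{eq_linear} is $A=P+\Phi$, where $\Phi=(\Id-P)\Phi(\Id-P)$ and
$\norm\Phi_{\mathrm{op}}<1$. The errors are $u_t=\eps_t+\nu_t-A\nu_{t-1}$, where
$\{(\eps_t,\nu_t)\}_{t\in\ZZ}$ is strictly stationary, ergodic, square integrable, and adapted to a filtration
$\{\FF_t\}$. Moreover, $\eps_t\in V$ and $\EE(\eps_t\mid\FF_{t-1})=0$. The covariance operator of $\eps_t$ is
$\Lambda$.
\end{assumption}

With $S_t=\eps_1+\cdots+\eps_t$, the process $S_t+\nu_t$ solves \eqref{eq_linear}. This is its Granger--Johansen
form. Conversely, any process with a Beveridge--Nelson decomposition $S_t+\nu_t$
\citep{PhillipsSolo1992,BeareSeoSeo2017} satisfies the assumption with $V=\overline{\ran\Lambda}$ and $A=P$. The
component $\nu_t$ may have a nonzero mean and long memory.

Two sets govern the constrained dynamics:
\[
\KK=\CC\cap V,\qquad \DD=\overline{\{\lambda c+v:\lambda\ge0,\ c\in\CC,\ v\in V\}}.
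\]
The first consists of the feasible values of the trend. The second is the constraint that remains when movements
along $V$ are free. It is a closed convex cone with $\DD^*=\CC^*\cap V^\perp$. Our two geometric conditions are
\begin{gather}
\overline{\spn}\,\KK=V,\tag{G1}\label{G1}\\
\nu_0\in\DD\quad\text{almost surely}.\tag{G2}\label{G2}
\end{gather}
If $\CC^*\cap V^\perp=\{0\}$, then $\DD=\HH$ and \eqref{G2} holds for every stationary component.

\subsection{Improving repairs}
\begin{definition}\label{def_repair}
An adapted $\CC_T$-valued sequence $X_0,\ldots,X_T$, with $\EE\norm{X_0}^2$ bounded in $T$, is a \emph{repaired
process} if, almost surely,
\begin{equation}\label{eq_repair}
\norm{X_t-c}\le\norm{Y_t-c}\quad\text{for all }c\in\CC_T,\qquad\text{where }Y_t=AX_{t-1}+u_t.
\end{equation}
Its \emph{corrections} are $k_t=X_t-Y_t$.
\end{definition}

If $Y_t$ is feasible, \eqref{eq_repair} forces $X_t=Y_t$. Otherwise it requires that the repair be an improvement
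whichever feasible point is taken as the target. This is the Fej\'er property of convex analysis
\citep[Chapter~5]{BauschkeCombettes2017}, and it is the usual justification for rearranging a nonmonotone curve
\citep{ChernozhukovEtAl2009}. It holds for the metric projection, for monotone rearrangement onto $\QQ$, and for the
absolute value of a self-adjoint Hilbert--Schmidt operator. It also holds for averages of such rules and for
choices among them that are random or depend on the past.

\section{Trends that survive the constraint}\label{sec_count}
In functional time series, trends are counted by the eigenvalues of the sample covariance operator that grow in
proportion to $T$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of
$\hat\Gamma=T^{-1}\sum_{t=1}^T(X_t-\bar X)\otimes(X_t-\bar X)$, where $\bar X$ is the sample mean. The first result
needs neither \eqref{G1} nor \eqref{G2}.

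\begin{theorem}[Number of stochastic trends]\label{thm_count}
Suppose Assumption~\ref{ass_model} holds, $\dim V<\infty$, and $\ran\Lambda=V$. Put
\[
q=\dim\spn(\CC\cap V).
\]
Let $P_0$ be the orthogonal projection onto $\spn(\CC\cap V)$, and let $\hat P$ be the projection onto $q$ leading
eigenvectors of $\hat\Gamma$. For every repaired process, $\hat\lambda_j/T$ and $T/\hat\lambda_j$ are $O_p(1)$
for $j\le q$, and
\[
\sum_{j>q}\hat\lambda_j=o_p(T),\qquad \norm{\hat P-P_0}_{\mathrm{op}}=o_p(1).
\]
Under \eqref{G1}, these two bounds improve to $O_p(1)$ and $O_p(T^{-1/2})$.
\end{theorem}

For exactly stationary increments, \citet[Corollary~1]{Seo2026} confines trends to directions $v$ for which both
$v$ and $-v$ are feasible. After repair, it is enough that $v$ be a difference of two feasible elements of $V$.
The other unit roots leave no trace at the scale $T^{1/2}$, and principal components recover exactly the
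surviving directions.

\section{Representation by a reflected random walk}\label{sec_rep}
\subsection{The limiting trend}
Let $B$ be a Brownian motion in $V$ with covariance $\Lambda$. For a path $b:[0,1]\to V$ and an integer $m\ge1$,
put $b_i=b(i/m)-b\{(i-1)/m\}$ and
\begin{equation}\label{eq_scheme}
z_0=0,\qquad z_i=\Pi_\KK(z_{i-1}+b_i),\qquad \Psi_mb(r)=z_{\lfloor mr\rfloor}.
\end{equation}
This is the catching-up scheme of \citet{Moreau1977}.

\begin{proposition}[Reflected Brownian motion]\label{prop_Z}
Under \eqref{G1}, $\Psi_mB$ converges uniformly on $[0,1]$, in probability, to a continuous $\KK$-valued process
$Z$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $g\in\spn\KK$, $\ip g{Z-B}$ has finite variation. For every $g\in V$, the quadratic variation of
$\ip gZ$ on $[0,1]$ is $\ip g{\Lambda g}$.
\item If $\dim V<\infty$, then $Z$ is the solution of the Skorokhod problem for $B$ in $\KK$ with normal reflection.
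\item If $\CC$ is a cone, then $\EE\norm{Z(r)}^2=r\tr\Lambda=\EE\norm{B(r)}^2$.
\end{enumerate}
\end{proposition}

We call $Z$ the reflected Brownian motion in $\KK$. Its discrete counterpart is the reflected random walk
\[
\tau_0=0,\qquad \tau_t=\Pi_{T^{1/2}\KK}(\tau_{t-1}+\eps_t),
\]
which involves neither the stationary component nor the repair.

\subsection{The representation theorem}
\begin{theorem}[Granger--Johansen representation under constraints]\label{thm_main}
Suppose Assumption~\ref{ass_model}, \eqref{G1}, and \eqref{G2} hold. Every repaired process has the following
properties as $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The linear equation holds on average: $T^{-1}\sum_{t=1}^T\norm{X_t-AX_{t-1}-u_t}^2\to0$ in probability.
\item The remainder in $X_t=\tau_t+\nu_t+R_t$ satisfies
\[
T^{-1/2}\max_{t\le T}\norm{R_t}\to0,\qquad T^{-1}\sum_{t=1}^T\norm{R_t^\perp}^2\to0\qquad\text{in probability}.
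\]
\item Jointly, $T^{-1/2}S_{\lfloor T\cdot\rfloor}\Rightarrow B$ and $T^{-1/2}X_{\lfloor T\cdot\rfloor}\Rightarrow Z$.
\end{enumerate}
\end{theorem}

By (i), the linear equation makes asymptotically the same one-step errors as it would without the constraint. By
(ii), the cointegrating relations $\ip h{X_t}$, $h\perp V$, follow the linear stationary process $\ip h{\nu_t}$.
Part (ii) also implies that any two repairs of the same model differ by $o_p(T^{1/2})$ along the entire sample.

The theorem is consistent with the impossibility results. The corrections are small on average, but on a cone they
all belong to $\CC^*$ and cannot cancel in feasible directions. Their sum along $V$, divided by $T^{1/2}$,
converges to $Z-B$. Thus the constraint disappears from the short-run dynamics and remains in the trend.

The geometric conditions cannot be avoided by choosing some other construction. Call the linear model
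\emph{asymptotically admissible} if there are $\CC_T$-valued random elements $X_0,\ldots,X_T$, not necessarily
satisfying \eqref{eq_repair}, with three properties. First, $\norm{X_0}=O_p(1)$. Second, Theorem~\ref{thm_main}(i)
holds. Third, $T^{-1/2}X_{\lfloor T\cdot\rfloor}$ converges weakly to a continuous process that retains every
trend, meaning that no nonzero $g\in V$ is almost surely orthogonal to its whole path.

\begin{corollary}[Characterization of asymptotic admissibility]\label{cor_iff}
Suppose Assumption~\ref{ass_model} holds and $\overline{\ran\Lambda}=V$. The model is asymptotically admissible if
and only if \eqref{G1} and \eqref{G2} hold. In that case every repaired process has the three properties.
\end{corollary}

Each condition is also needed for the limit to be independent of the repair.

\begin{example}[Dependence on the repair]\label{ex_bessel}
Let $\HH=\RR^2$, $\CC=[0,\infty)\times\{0\}$, and $X_0=0$, and let the $u_t$ be independent standard normal
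vectors. The choice $A=\Id$, $\nu_t=0$ violates only \eqref{G1}. The choice $A=\operatorname{diag}(1,0)$,
$\nu_t=u_t^\perp$ violates only \eqref{G2}. In both cases $Y_t=X_{t-1}+u_t$. Projection gives a scalar random walk
reflected at zero, whose limit is the modulus of a scalar Brownian motion. The rule $X_t=(\norm{Y_t},0)$ also
satisfies \eqref{eq_repair}. By rotation invariance, its limit is the modulus of a planar Brownian motion.
\end{example}

\subsection{Constraints that continue to bind}
If \eqref{G2} fails, the corrections cannot vanish. For projection and rearrangement the representation
nevertheless survives, with a nonlinear stationary component. For projection, put $\Theta=\Pi_\DD$. For
rearrangement onto $\QQ$, let $I_1,I_2,\ldots$ be the maximal open intervals on which every element of $\KK$ is
constant. Let $\Theta$ rearrange a function separately within each $I_n$ and leave it unchanged elsewhere.

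\begin{theorem}[Nonlinear stationary component]\label{thm_binding}
Suppose Assumption~\ref{ass_model} and \eqref{G1} hold. Let the repair be $X_t=\Pi_{\CC_T}Y_t$, or let $\CC=\QQ$
and let $X_t$ be the monotone rearrangement of $Y_t$. The equation
\begin{equation}\label{eq_tobit}
\omega_t=\Theta(\Phi\omega_{t-1}+u_t^\perp)
\end{equation}
has a unique stationary square-integrable solution, and parts (ii) and (iii) of Theorem~\ref{thm_main} hold with
$\nu_t$ replaced by $\tilde\nu_t=P\nu_t+\omega_t$.
\end{theorem}

The constraint $\CC$ thus separates into two constraints. The set $\KK$ acts on the trend, and the cone $\DD$ acts
on the stationary component. The latter may bind in a positive fraction of periods without changing the limit $Z$.

\section{Other orders of integration}\label{sec_order}
We now drop Assumption~\ref{ass_model}. Let $\CC$ be a cone, $A=\Id$, and $X_0=0$, so that $V=\HH$ and $\KK=\CC$.
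Without repair the level would be $U_t=u_1+\cdots+u_t$.

\begin{theorem}[The threshold at order one]\label{thm_order}
Let $X_t\in\CC$ satisfy \eqref{eq_repair}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for some $H>1/2$, $C<\infty$, and $a_T>0$,
\[
\EE\norm{U_t-U_s}^2\le Ca_T^2\{(t-s)/T\}^{2H}\qquad(0\le s<t\le T),
\]
and that the finite-dimensional distributions of $U_{\lfloor T\cdot\rfloor}/a_T$ converge to those of a process
$G$. Then $\Psi_mG$ converges uniformly in probability to a continuous process $Z_G$, and
$X_{\lfloor T\cdot\rfloor}/a_T\Rightarrow Z_G$.
\item Let $\CC=\QQ$. There is a fixed $g\in L^2(0,1)$ such that, if $u_t=\zeta_tg$ for any real numbers $\zeta_t$,
then
\begin{equation}\label{eq_blowup}
\frac32\max_{t\le T}\norm{X_t}+\norm{U_T}\ge\frac{1}{8\pi T^{1/2}\log_2T}\sum_{t=1}^T|\zeta_t|\qquad(T\ge16).
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) covers fractional processes of order $1<d<3/2$, with $H=d-1/2$, and processes of order two, with $H=1$
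and $a_T=T^{3/2}$. It needs no geometric condition. In part (ii), let $\zeta_t$ be the stationary increments of a
Gaussian fractional process of order $1/2<d<1$. Then $U_T$ has order $T^{d-1/2}$. By the ergodic theorem and
\eqref{eq_blowup}, the maximum of every repaired process has order at least $T^{1/2}/\log T$, so the corrections
dominate the trend. Taking $\zeta_t=(-1)^t$ shows that bounded driving paths can give unbounded repaired paths.
Hence there is no continuous solution map from which Theorem~\ref{thm_main} could be deduced.

\section{Geometry of the principal examples}\label{sec_examples}
For $\CC=\QQ$, the proof of Theorem~\ref{thm_binding} shows that, under \eqref{G1}, $\DD$ consists of the
functions that are nondecreasing on each $I_n$. If $V$ contains a strictly increasing function, there are no such
intervals and $\DD=L^2(0,1)$. A single trend in scale therefore removes every restriction on the stationary
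component, which may be Gaussian and of infinite rank.

\begin{example}[Trends in location, scale, and skewness]\label{ex_quantile}
Let $V$ be spanned by the functions $1$, $p$, and $p(1-p)$ of $p\in(0,1)$. Then
$\KK=\{\alpha+\beta p+\gamma p(1-p):|\gamma|\le\beta\}$, and both geometric conditions hold. If $\ran\Lambda=V$,
there are three trends, and they form a Brownian motion reflected in this wedge. If the function $p$ is removed
from $V$, then $\KK$ contains only constants and Theorem~\ref{thm_count} leaves one trend. A trend in skewness thus
needs an accompanying trend in scale. Finally, $V=L^2(0,1)$ satisfies \eqref{G1}, because step functions are
differences of monotone functions. Rearrangement then gives infinitely many trends whenever $\Lambda$ has infinite
rank.
\end{example}

For the positive semidefinite cone of self-adjoint Hilbert--Schmidt operators, $\CC^*=\CC$. If $V$ contains an
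injective element of the cone, then $\CC^*\cap V^\perp=\{0\}$ and \eqref{G2} is automatic. The whole space
satisfies \eqref{G1}.

For densities, fix a density $\mu\in L^2(0,1)$ that is positive almost everywhere. Let $\HH$ be the subspace of
functions with integral zero, and let $\CC=\{x\in\HH:\mu+x\ge0\}$. Then $X_t\in\CC_T$ means that
$f_t=\mu+T^{-1/2}X_t$ is a density. Functions $v$ with $v/\mu$ bounded are dense in $\HH$, so $\DD=\HH$. Condition
\eqref{G1} holds whenever such functions are dense in $V$, and then $f_{\lfloor T\cdot\rfloor}\Rightarrow\mu+Z$.
Here the shocks to $f_t$ shrink with $T$. This is unavoidable, since unit mass excludes trends at any diverging
scale \citep{Beare2017,Seo2026}.

\section{Discussion and concluding remarks}\label{sec_discussion}
Cone constraints exclude exact random walks in shape, but they do not exclude stochastic trends or cointegration.
Under \eqref{G1} and \eqref{G2}, the linear model describes the short-run dynamics and the cointegrating relations
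correctly in the limit, and principal components recover a finite-dimensional trend space. What changes is the law
of the trend. A statistic that is a continuous functional of the normalized path converges to that functional of
$Z$, so critical values computed from Brownian motion need not be valid. When $\KK$ is a half-line, the scalar
Brownian motion is simply replaced by its modulus. In general the limit depends on $\KK$ and $\Lambda$, but the
analyst need not know which repair generated the data.

Three questions remain. We have not treated autoregressive operators outside Assumption~\ref{ass_model}, or
feedback of the corrections through lagged differences, where oblique reflection is to be expected. When \eqref{G1}
fails, we count the trends but do not identify their law. We also do not construct tests based on estimates of $\KK$.

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
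\section{Proofs of the main results}\label{app_proofs}
Write $B_T=T^{-1/2}S_{\lfloor T\cdot\rfloor}$ and let $\norm\cdot_\infty$ be the supremum norm of a path. Call
random variables $\eta_{m,T}$ \emph{negligible} if $\lim_m\limsup_T\PP(|\eta_{m,T}|>a)=0$ for every $a>0$. We use
three standard results.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{ass_model}, $B_T\Rightarrow B$. This is the invariance principle for stationary ergodic
martingale differences \citep[Section~18]{Billingsley1999}, extended to $\HH$ by finite-dimensional approximation
and Doob's inequality.
\item A real martingale with $M_0=0$ satisfies $\EE\max_t|M_t|\le C\,\EE\{\sum_t(M_t-M_{t-1})^2\}^{1/2}$ for an
absolute constant $C$ \citep{Davis1970}.
\item If $x_{m,T}\Rightarrow x_m$ for each $m$, $x_m\Rightarrow x$, and the distance from $x_T$ to $x_{m,T}$ is
negligible, then $x_T\Rightarrow x$ \citep[Theorem~3.2]{Billingsley1999}.
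\end{enumerate}

We first construct a substitute for an interior point. Let $\{c_n\}$ be dense in $\KK$, with $c_1=0$. Choose
$\alpha_n>0$ with $\sum\alpha_n=1$ and $\sum\alpha_n\norm{c_n}<\infty$, and put $c_*=\sum\alpha_nc_n\in\KK$. With
$\theta=T^{-1/4}$, define
\[
c_T(g)=T^{1/2}\{(1-\theta)g+\theta c_*\},\qquad \KK_T=\{c_T(g):g\in\KK\},\qquad \DD_T=T^{1/4}(\CC-c_*).
\]
Convexity gives
\begin{equation}\label{eq_sets}
\KK_T\subseteq T^{1/2}\KK,\qquad \KK_T+\DD_T\subseteq\CC_T.
\end{equation}
The sets $\DD_T$ contain zero and increase with $T$, and the closure $\DD_\infty$ of their union is a convex cone.
For each $n$ we can write $c_*=\alpha_nc_n+(1-\alpha_n)c_n'$ with $c_n'\in\KK$, so $\DD_\infty$ contains
$\pm(c_n-c_*)$. It therefore contains $\overline{\spn}\,\KK$. As it also contains $\CC-c_*$, condition \eqref{G1}
implies $\DD\subseteq\DD_\infty$. Put $e_t=\Pi_{\DD_T}\nu_t-\nu_t$. By dominated convergence,
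\begin{equation}\label{eq_e}
\norm{e_t}\le\norm{\nu_t}\quad\text{always},\qquad \EE\norm{e_t}^2\to0\quad\text{under \eqref{G1} and \eqref{G2}}.
\end{equation}

Call an adapted square-integrable array $W_0,\ldots,W_T$ \emph{controlled} if there are a fixed $\delta>0$ and
random variables $\rho_t\ge0$ such that, almost surely,
\begin{equation}\label{eq_energy}
\norm{W_t-c}^2+\delta\norm{W_{t-1}^\perp}^2\le\norm{W_{t-1}+\eps_t-c}^2+\rho_t\qquad\text{for all }c\in\KK_T,
\end{equation}
and if $\EE\norm{W_0}^2$, $\EE\dist(W_t,\CC_T)$, and $\EE\rho_t$ are bounded uniformly in $t$ and $T$. Say that the
\emph{remainder vanishes} if $\max_t\EE\rho_t\to0$. By \eqref{eq_sets}, $\tau$ is controlled with $\rho_t=0$.

\begin{lemma}[Energy inequality]\label{lem_energy}
For every repaired process, $W_t=X_t-\nu_t$ is controlled. Under \eqref{G1} and \eqref{G2}, the remainder vanishes.
\end{lemma}
\begin{proof}
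Taking $c=0$ in \eqref{eq_repair} shows inductively that $X_t$ is square integrable. Also
$\dist(W_t,\CC_T)\le\norm{\nu_t}$ and $W_t=AW_{t-1}+\eps_t+k_t$. Taking $c=X_{t-1}$ in \eqref{eq_repair} gives
\begin{equation}\label{eq_k}
\norm{k_t}^2\le-2\ip{k_t}{Y_t-X_{t-1}},\qquad\text{so}\qquad\norm{k_t}\le2\norm{Y_t-X_{t-1}}.
\end{equation}
For $c\in\KK_T$, the point $c+\nu_t+e_t$ lies in $\CC_T$ by \eqref{eq_sets}. At this point \eqref{eq_repair} reads
$\norm{W_t-c-e_t}\le\norm{W_t-k_t-c-e_t}$. Squaring gives
$\norm{W_t-c}^2\le\norm{W_t-k_t-c}^2+2\ip{k_t}{e_t}$, and hence
\begin{equation}\label{eq_step}
\norm{W_t-c}^2\le\norm{AW_{t-1}+\eps_t-c}^2+4\norm{Y_t-X_{t-1}}\norm{e_t}.
\end{equation}
Put $2\delta=1-\norm\Phi_{\mathrm{op}}^2$. Since $\eps_t-c\in V$, the first term on the right is at most
$\norm{W_{t-1}+\eps_t-c}^2-2\delta\norm{W_{t-1}^\perp}^2$. With the stationary sequence
$\xi_t=(A-\Id)\nu_{t-1}+u_t$, we have
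\begin{equation}\label{eq_move}
Y_t-X_{t-1}=(\Phi-\Id)W_{t-1}^\perp+\xi_t.
\end{equation}
The last term of \eqref{eq_step} is thus at most
$(8\norm{W_{t-1}^\perp}+4\norm{\xi_t})\norm{e_t}\le\delta\norm{W_{t-1}^\perp}^2+\rho_t$, where
$\rho_t=16\delta^{-1}\norm{e_t}^2+4\norm{\xi_t}\norm{e_t}$. Both claims now follow from \eqref{eq_e}.
\end{proof}

Without an interior point we cannot bound the sum of the norms of the corrections. The next lemma bounds their
variation in each direction of $\spn\KK$, which will be enough.

\begin{lemma}[Moment and variation bounds]\label{lem_bounds}
Let $W$ be controlled, and put $\ell_t=P(W_t-W_{t-1})-\eps_t$. Then
\[
\EE\max_{t\le T}\norm{W_t}^2+\sum_{t=0}^{T}\EE\norm{W_t^\perp}^2=O(T),\qquad
\sum_{t=1}^T\EE|\ip g{\ell_t}|=O(T^{1/2})\quad(g\in\spn\KK).
\]
Suppose also that \eqref{G1} holds, that $\sum_t\EE\norm{\ell_t}^2=O(T)$, and that $\xi_1,\xi_2,\ldots$ have a common
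square-integrable law. Then $\sum_t\EE|\ip{\ell_t}{\xi_t}|=o(T)$.
\end{lemma}
\begin{proof}
Let $s_t(c)\ge0$ be the right side of \eqref{eq_energy} minus the left side. For $c=c_T(g)$ with $g\in\KK$ fixed,
summation gives
\[
\norm{W_t-c}^2+\sum_{j=1}^t\{\delta\norm{W_{j-1}^\perp}^2+s_j(c)\}
=\norm{W_0-c}^2+\sum_{j=1}^t\{2\ip{W_{j-1}-c}{\eps_j}+\norm{\eps_j}^2+\rho_j\}.
\]
Taking expectations shows that $\sum_j\EE\norm{W_{j-1}^\perp}^2$ and $\sum_j\EE s_j(c)$ are $O(T)$. Put
$N^2=\EE\max_t\norm{W_t-c}^2<\infty$. By (b) and the Cauchy--Schwarz inequality,
$N^2\le O(T)+2CN(T\tr\Lambda)^{1/2}$, so $N^2=O(T)$. This proves the first bound. Next,
$s_t(c)-s_t(c')=2\ip{\ell_t}{c-c'}$ for $c,c'\in\KK_T$. Therefore
\[
2T^{1/2}(1-\theta)|\ip g{\ell_t}|\le s_t\{c_T(g)\}+s_t\{c_T(0)\},
\]
which proves the second bound for $g\in\KK$, and hence for $g\in\spn\KK$.

For the last claim, fix $\eta>0$. By \eqref{G1}, there is a measurable map $\phi$ with values in a finite set
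$F\subset\spn\KK$ such that $\EE\norm{P\xi_t-\phi(\xi_t)}^2\le\eta^2$. Then
\[
\sum_t\EE|\ip{\ell_t}{\xi_t}|\le\sum_{g\in F}\sum_t\EE|\ip g{\ell_t}|
+\eta\Bigl(T\sum_t\EE\norm{\ell_t}^2\Bigr)^{1/2}.
\]
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$.
\end{proof}

For the scheme \eqref{eq_scheme}, put $l_i=z_i-z_{i-1}-b_i$. The properties of a projection give
\begin{equation}\label{eq_proj}
\ip{c-z_i}{l_i}\ge0\quad(c\in\KK),\qquad \norm{l_i}^2\le|\ip{b_i}{l_i}|\le\norm{b_i}^2,\qquad
\norm{z_i-z_{i-1}}\le\norm{b_i}.
\end{equation}
When the scheme is driven by $B$, the sequence $m^{1/2}z_i$ is the walk $\tau$ for sample size $m$ and independent
$N(0,\Lambda)$ steps. Under \eqref{G1}, Lemma~\ref{lem_bounds} therefore gives, as $m\to\infty$,
\begin{equation}\label{eq_beta}
\sum_{i=1}^m\EE|\ip g{l_i}|=O(1)\quad(g\in\spn\KK),\qquad \beta_m:=\sum_{i=1}^m\EE|\ip{b_i}{l_i}|\to0.
\end{equation}

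The following lemma is the central step. Over a long block of time, a controlled array behaves like a single
improving repair, up to an error that does not involve the test point. The test point may therefore depend on the
future, and we take it from the coarse scheme.

\begin{lemma}[Comparison with the coarse scheme]\label{lem_compare}
Suppose \eqref{G1} holds and $W$ is controlled with vanishing remainder. Then
$\norm{T^{-1/2}W_{\lfloor T\cdot\rfloor}-\Psi_mB_T}_\infty$ is negligible, and
$\sum_{t=0}^T\norm{W_t^\perp}^2=o_p(T)$.
\end{lemma}
\begin{proof}
Fix $m$. All $o_p$ and $O_p$ terms refer to $T\to\infty$. By Lemma~\ref{lem_bounds}, for large $T$ we can choose
deterministic times $0=t_0<\cdots<t_m=T$ with $|t_i-iT/m|\le T^{1/2}$ and $\EE\norm{W_{t_i}^\perp}^2=O(T^{1/2})$ for
$i<m$. Put $w_i=T^{-1/2}W_{t_i}$ and $b_i=T^{-1/2}(S_{t_i}-S_{t_{i-1}})$, and let $z_i,l_i$ be generated by these
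$b_i$. Since projections are nonexpansive, $z_i=\Psi_mB_T(i/m)+o_p(1)$. By (a), $(b_i,z_i,l_i)_{i\le m}$ converges
in distribution to its counterpart for $B$.

\emph{Step 1: a block inequality.} For $t_{i-1}<j\le t_i$, put $N_j=\sum_{t_{i-1}<n<j}\ell_n$, which is
$\FF_{j-1}$-measurable. Define the martingale $M_t=T^{-1}\sum_{j\le t}\ip{N_j}{\eps_j}$. Write $s=t_{i-1}$, so that
$PW_{j-1}=PW_s+S_{j-1}-S_s+N_j$. Summing \eqref{eq_energy} over $s<j\le t$, where $t\le t_i$, gives
\begin{equation}\label{eq_block}
\norm{W_t-c}^2+\delta\sum_{s<j\le t}\norm{W_{j-1}^\perp}^2
\le\norm{W_s+S_t-S_s-c}^2+2T(M_t-M_s)+\sum_{s<j\le t}\rho_j.
\end{equation}
This holds almost surely for all $c\in\KK_T$ at once.

\emph{Step 2: $M^*=\max_t|M_t|$ is negligible.} Fix $\eta>0$, and choose $\phi$ and $F$ as in the proof of
Lemma~\ref{lem_bounds}, with $\xi_t=\eps_t$. By (b),
\[
T\,\EE M^*\le C\sum_{g\in F}\EE\Bigl(\sum_j\ip{N_j}g^2\Bigr)^{1/2}
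+C\eta T^{1/2}\Bigl(\EE\max_j\norm{N_j}^2\Bigr)^{1/2}.
\]
Each block has length at most $2T/m$, so $(\sum_j\ip{N_j}g^2)^{1/2}\le(2T/m)^{1/2}\sum_n|\ip g{\ell_n}|$. Also
$\norm{N_j}\le2\max_t\norm{W_t}+2\max_t\norm{S_t}$. Lemma~\ref{lem_bounds} and Doob's inequality give
$\limsup_T\EE M^*\le C_\eta m^{-1/2}+C'\eta$, where neither constant depends on $m$ and $C'$ does not depend on
$\eta$. Let $m\to\infty$ and then $\eta\to0$.

\emph{Step 3: $\ip{w_{i-1}-z_i}{l_i}\ge-o_p(1)$.} Let $E$ be a compact set of pairs $(z,l)$ satisfying
$\ip{c-z}l\ge0$ for all $c\in\KK$, and let $a,a'>0$. We claim that there is an $\eta>0$ such that
$\ip{w-z}l\ge-a$ whenever $(z,l)\in E$, $\norm w\le a'$, and $\dist(w,\CC)+\norm{w^\perp}\le\eta$. Otherwise, along a
sequence of counterexamples with $\eta\to0$, the pairs $(z,l)$ converge in norm and $w$ converges weakly. The weak
limit lies in $\CC\cap V=\KK$, because closed convex sets are weakly closed. The limit of $\ip{w-z}l$ is then
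nonnegative, a contradiction. Now $(z_i,l_i)$ is tight and satisfies \eqref{eq_proj}, while
$\norm{w_{i-1}}=O_p(1)$ and $\dist(w_{i-1},\CC)+\norm{w_{i-1}^\perp}=o_p(1)$. The assertion follows.

\emph{Step 4: conclusion.} Take $t=t_i$ and $c=c_T(z_i)$ in \eqref{eq_block}, and divide by $T$. Since
$T^{-1/2}c=z_i+o_p(1)$ and all the scaled vectors are $O_p(1)$, replacing $T^{-1/2}c$ by $z_i$ costs $o_p(1)$.
Moreover,
\[
\norm{w_{i-1}+b_i-z_i}^2=\norm{w_{i-1}-z_{i-1}}^2-2\ip{w_{i-1}-z_i}{l_i}-2\ip{b_i}{l_i}-\norm{l_i}^2.
\]
Summing over $i\le n$, and using Step~3 and $w_0=o_p(1)$, we obtain for each $n\le m$
\[
\norm{w_n-z_n}^2+\frac\delta T\sum_{j<t_n}\norm{W_j^\perp}^2\le2\sum_{i=1}^m|\ip{b_i}{l_i}|+2M^*+o_p(1).
\]
The sum on the right converges in distribution to a variable with mean $\beta_m$. By \eqref{eq_beta} and Step~2,
the right side is negligible. Hence $\max_n\norm{w_n-z_n}$ is negligible. So is
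$T^{-1}\sum_{j<T}\norm{W_j^\perp}^2$, which does not depend on $m$ and is therefore $o_p(1)$.

Let $\varpi=\sup_{|r-r'|\le2/m}\norm{B_T(r)-B_T(r')}$, which is negligible by (a). For $t_{i-1}<t\le t_i$,
inequality \eqref{eq_block} with $c=c_T(z_{i-1})$ gives, uniformly in $t$,
\[
\norm{T^{-1/2}W_t-z_{i-1}}^2\le(\norm{w_{i-1}-z_{i-1}}+\varpi)^2+4M^*+o_p(1).
\]
Adjacent $z_i$ differ by at most $\varpi$, so the first claim follows. As $\Psi_mB_T$ takes values in $V$, it also
gives $\norm{W_T^\perp}^2=o_p(T)$, which completes the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_count}]
Put $x_T=T^{-1/2}X_{\lceil T\cdot\rceil}$. Lemmas~\ref{lem_energy} and~\ref{lem_bounds} give
$\norm{x_T}_\infty=O_p(1)$ and $\int_0^1\norm{x_T^\perp}^2=O_p(T^{-1})$. Since $\dim V<\infty$, a bounded sequence
in $\CC$ whose distance to $V$ tends to zero is relatively compact, and its limit points lie in $\KK$. Hence
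$\int_0^1\dist(x_T,\KK)^2=o_p(1)$, and
\[
\Delta:=\tr\{(\Id-P_0)\hat\Gamma\}\le T\int_0^1\norm{(\Id-P_0)x_T}^2=o_p(T).
\]
Under \eqref{G1} we have $P_0=P$, so $\Delta=O_p(1)$.

In $L^2([0,1];\HH)$ we can now write $x_T=P_0B_T+L_T+o_p(1)$, where $L_T(r)=T^{-1/2}\sum_{t\le\lceil Tr\rceil}P_0\ell_t$.
The total variation of $L_T$ is $O_p(1)$ by Lemma~\ref{lem_bounds}. By Helly's selection theorem and (a), every
subsequence has a further subsequence along which $x_T$ converges in distribution to $x=P_0B+L$, where $L$ has
finite variation and takes values in $\ran P_0$. Along it, $T^{-1}\hat\Gamma$ converges in distribution to
$\int_0^1(x-\bar x)\otimes(x-\bar x)$, with $\bar x=\int_0^1x$.

If a nonzero $g\in\ran P_0$ were in the kernel of this operator, the continuous function $\ip gB$ would agree almost
everywhere with a function of finite variation, and so would have finite variation. But almost surely its dyadic
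quadratic variation is $\ip g{\Lambda g}>0$ for all such $g$ simultaneously. The limit therefore has rank $q$, which
proves the claims about $\hat\lambda_j$ for $j\le q$.

Finally, $\Delta=\sum_j\hat\lambda_j\norm{(\Id-P_0)\hat v_j}^2$, where the $\hat v_j$ are the eigenvectors. This sum
is at least $\sum_{j>q}\hat\lambda_j$. Its first $q$ terms add up to at least
$\hat\lambda_q\norm{\hat P-P_0}_{\mathrm{op}}^2/2$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_Z}]
By (a) and the portmanteau theorem,
\[
\PP(\norm{\Psi_mB-\Psi_nB}_\infty>a)\le\liminf_T\PP(\norm{\Psi_mB_T-\Psi_nB_T}_\infty>a).
\]
Lemma~\ref{lem_compare} with $W=\tau$ and the triangle inequality show that the right side tends to zero as
$m,n\to\infty$. Thus $\Psi_mB$ has a uniform limit $Z$ in probability. It is $\KK$-valued and adapted to $B$. It is
continuous because, by \eqref{eq_proj}, the largest jump of $\Psi_mB$ tends to zero.

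The processes $L_m(r)=\sum_{i\le mr}l_i$ converge uniformly in probability to $L=Z-B$. By \eqref{eq_beta}, Fatou's
lemma, and lower semicontinuity of total variation, $\ip gL$ has finite variation for $g\in\spn\KK$. Its quadratic
variation is then zero. For $i>j$ we have $\norm{z_i-z_j}\le\norm{z_{i-1}+b_i-z_j}$, so
$\EE\norm{z_i-z_j}^2\le(i-j)m^{-1}\tr\Lambda$. Hence $\EE\norm{Z(r)-Z(r')}^2\le|r-r'|\tr\Lambda$, and the expected
sum of squared increments of $L$ over any partition is at most $4\tr\Lambda$. By \eqref{G1}, $\ip gL$ has zero
quadratic variation, as a limit in probability, for every $g\in V$. This proves (i).

If $\dim V<\infty$, the total variations of the $L_m$ are bounded in mean. Passing to the limit in the first
inequality of \eqref{eq_proj} gives $\int_r^{r'}\ip{c-Z}{\mathrm dL}\ge0$ for all $c\in\KK$ and $r<r'$. This is the
Skorokhod problem, whose solution is unique \citep{Tanaka1979}, proving (ii).

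If $\CC$ is a cone, then $\norm{z_i}^2=\norm{z_{i-1}+b_i}^2-\norm{l_i}^2$, and
$\sum_i\EE\norm{l_i}^2\le\beta_m\to0$. Summing and letting $m\to\infty$ gives
$\norm{Z(r)}^2=2\int_0^r\ip Z{\mathrm dB}+r\tr\Lambda$. The integral has mean zero because $\EE\norm{Z(r)}^2$ is
bounded. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Lemma~\ref{lem_energy}, Lemma~\ref{lem_compare} applies to $W_t=X_t-\nu_t$. It also applies to $\tau_t$. Since
$R_t=W_t-\tau_t$ and $R_t^\perp=W_t^\perp$, part (ii) follows from the triangle inequality. Next,
$(B_T,\Psi_mB_T)\Rightarrow(B,\Psi_mB)$ for each $m$, and $\max_{t\le T}\norm{\nu_t}=o_p(T^{1/2})$ by square
integrability. Part (iii) follows from (c), Proposition~\ref{prop_Z}, and Lemma~\ref{lem_compare}.

For (i), equations \eqref{eq_k} and \eqref{eq_move} and Lemma~\ref{lem_bounds} show that
$\sum_t\EE\norm{Y_t-X_{t-1}}^2$ and $\sum_t\EE\norm{k_t}^2$ are $O(T)$. We have $Pk_t=\ell_t$ and
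$k_t^\perp=W_t^\perp-\Phi W_{t-1}^\perp$, so $\sum_t\norm{k_t^\perp}^2=o_p(T)$ by (ii). By \eqref{eq_k} and
\eqref{eq_move} again,
\[
\sum_t\norm{k_t}^2\le2\sum_t\norm{k_t^\perp}\norm{Y_t-X_{t-1}}+2\sum_t|\ip{\ell_t}{\xi_t}|.
\]
The first sum is $o_p(T)$ by the Cauchy--Schwarz inequality, and the second by Lemma~\ref{lem_bounds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_iff}]
Sufficiency follows from Theorem~\ref{thm_main} and Proposition~\ref{prop_Z}(i), since $\ip g{\Lambda g}>0$ for
nonzero $g\in V$. Conversely, let $X$ have the three properties, and put $W_t=X_t-\nu_t$ and
$k_t=X_t-AX_{t-1}-u_t$. From $W_t^\perp=\Phi W_{t-1}^\perp+k_t^\perp$ we get
\[
\sum_{t=0}^T\norm{W_t^\perp}^2\le(1-\norm\Phi_{\mathrm{op}})^{-2}\Bigl(\norm{W_0}^2+\sum_{t=1}^T\norm{k_t}^2\Bigr)=o_p(T).
\]
Since $\nu_t+W_t^\perp=X_t-PW_t\in\DD$, the average of $\min\{1,\dist(\nu_t,\DD)^2\}$ over $t\le T$ tends to zero in
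probability, and so in mean. Its mean does not depend on $T$, which proves \eqref{G2}. The same bound gives
$T^{-2}\sum_t\norm{X_t^\perp}^2\to0$ in probability, so the continuous limit process takes values in
$\CC\cap V=\KK$. It retains every trend, so no nonzero $g\in V$ is orthogonal to $\KK$. This is \eqref{G1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_binding}]
In both cases $\Theta$ is nonexpansive, $\Theta0=0$, $P\Theta=P$, and $\Theta(x+v)=\Theta x+v$ for $v\in V$. For
projection, the last two identities hold because $\DD+V=\DD$. For rearrangement, they hold because, by \eqref{G1},
every $v\in V$ is constant on each $I_n$.

We check that $\Theta$ maps into $\DD$ in the rearrangement case. Let $h\in\DD^*=\QQ^*\cap V^\perp$, and put
$\bar h(p)=\int_p^1h$. Testing against step functions and constants gives $\bar h\ge0$ and $\bar h(0)=\bar h(1)=0$.
If $\bar h$ vanishes at both ends of an open interval $I$ and $f\in L^2$ is nondecreasing on $I$, then
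$\int_Ihf=\int_I\bar h\dd f$, by integration by parts and truncation of $f$. Taking $I=(0,1)$ and $f=c_*$ shows that
$\bar h$ vanishes on the support of $\mathrm dc_*$. This support is the complement of $\bigcup_nI_n$, since $c_*$ is
constant on an interval only if every $c_n$ is. Thus $h=0$ almost everywhere outside $\bigcup_nI_n$. For $f$
nondecreasing on each $I_n$, we obtain $\ip hf=\sum_n\int_{I_n}\bar h\dd f\ge0$. By the bipolar theorem, $f\in\DD$.
Conversely, every element of $\DD$ is nondecreasing on each $I_n$.

Since $\norm\Phi_{\mathrm{op}}<1$, backward iteration of \eqref{eq_tobit} converges geometrically in mean square to
its unique stationary square-integrable solution. This solution is adapted and lies in $V^\perp$. Put
$y_t=P\nu_t+\Phi\omega_{t-1}+u_t^\perp$ and $W_t=X_t-\tilde\nu_t$. Then
\[
\tilde\nu_t=\Theta y_t\in\DD,\qquad Y_t-y_t=AW_{t-1}+\eps_t.
\]
Define $e_t$ and $\xi_t$ with $\tilde\nu$ in place of $\nu$. Then $\EE\norm{e_t}^2\to0$, and \eqref{eq_move} still
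holds. It suffices to prove \eqref{eq_step} for $c\in\KK_T$. The rest of the proof of Lemma~\ref{lem_energy} and the
proof of Theorem~\ref{thm_main}(ii)--(iii) then apply unchanged.

For projection, put $\kappa_t=\tilde\nu_t-y_t$. Then $\kappa_t\in\DD^*\subseteq V^\perp$ and
$\ip{\kappa_t}{\tilde\nu_t}=0$, so $\ip{\kappa_t}{W_t-c}=\ip{\kappa_t}{X_t}\ge0$. The projection inequality for
$X_t$ at the point $c+\tilde\nu_t+e_t\in\CC_T$ gives $\ip{k_t}{W_t-c}\le\ip{k_t}{e_t}$. Since
$AW_{t-1}+\eps_t=W_t-(k_t-\kappa_t)$,
\[
\norm{AW_{t-1}+\eps_t-c}^2\ge\norm{W_t-c}^2-2\ip{k_t-\kappa_t}{W_t-c}\ge\norm{W_t-c}^2-2\norm{k_t}\norm{e_t}.
\]
Together with \eqref{eq_k}, this gives \eqref{eq_step}.

For rearrangement, $X_t$ is also the rearrangement of $\Theta Y_t$, so \eqref{eq_repair} holds with $\Theta Y_t$ in
place of $Y_t$. The argument leading to \eqref{eq_step} gives
\[
\norm{W_t-c}^2\le\norm{\Theta Y_t-\tilde\nu_t-c}^2+4\norm{\Theta Y_t-X_{t-1}}\norm{e_t}.
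\]
Now $\tilde\nu_t+c=\Theta(y_t+c)$ and $X_{t-1}=\Theta X_{t-1}$. Nonexpansiveness of $\Theta$ gives \eqref{eq_step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_order}]
(i) Since $\CC$ is a cone, we may rescale so that $C=1$ and $a_T=T^H$. Put $L_t=X_t-U_t$ and
$J_{s,t}=\sum_{s<j\le t}\ip{L_{j-1}-L_s}{u_j}$. Summing the square of \eqref{eq_repair}, as in \eqref{eq_block}, gives
\begin{equation}\label{eq_young}
\norm{X_t-c}^2\le\norm{X_s+U_t-U_s-c}^2+2J_{s,t}\qquad(c\in\CC).
\end{equation}
We bound $J_{s,t}$ by the subdivision argument of \citet{Young1936}. Let $N$ be the smallest number such that
$\EE\norm{X_t-X_s}^2\le N^2(t-s)^{2H}$ for all $0\le s<t\le T$. It is finite. We have $J_{s,s+1}=0$ and
$J_{s,t}=J_{s,v}+J_{v,t}+\ip{L_v-L_s}{U_t-U_v}$. Choose $v$ nearest to the midpoint, so that
$(v-s)^{2H}+(t-v)^{2H}\le(2/3)^{2H-1}(t-s)^{2H}$. Induction on $t-s$ gives
\[
\EE|J_{s,t}|\le C_H(N+1)(t-s)^{2H},\qquad C_H=\{1-(2/3)^{2H-1}\}^{-1}.
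\]
Taking $c=X_s$ in \eqref{eq_young} yields $N^2\le1+2C_H(N+1)$, so $N$ is bounded uniformly in $T$. Splitting an
increment into dyadic blocks then gives
\begin{equation}\label{eq_chain}
\Bigl(\EE\max_{s<v\le s+n}\norm{X_v-X_s}^2\Bigr)^{1/2}\le N\sum_{2^j\le n}(n2^{-j})^{1/2}2^{jH}=O(n^H).
\end{equation}

Let $T\ge m$, $G_T=T^{-H}U_{\lfloor T\cdot\rfloor}$, $t_i=\lfloor iT/m\rfloor$, and $w_i=T^{-H}X_{t_i}$. Let
$b_i,z_i,l_i$ be the scheme for $G_T$. Take $c=T^Hz_i$ in \eqref{eq_young}. Since $w_{i-1}\in\CC$, the identity in
Step~4 of Lemma~\ref{lem_compare} and \eqref{eq_proj} give
\[
\norm{w_i-z_i}^2\le\norm{w_{i-1}-z_{i-1}}^2+2\norm{b_i}^2+2T^{-2H}J_{t_{i-1},t_i}.
\]
Sum over $i$ and apply \eqref{eq_chain} in each block. This yields
$\EE\norm{T^{-H}X_{\lfloor T\cdot\rfloor}-\Psi_mG_T}_\infty^2=O(m^{1-2H})$, uniformly in $T\ge m$. As in the proof of
Proposition~\ref{prop_Z}, $\Psi_mG$ is therefore Cauchy in probability. Its largest jump has second moment at most
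$m^{1-2H}$, so the limit is continuous. Fact (c) completes the proof.

(ii) For $n\ge2$, let $g_n(p)=2\sin(2\pi2^np)$ on $[1/4,3/4]$ and $g_n(p)=0$ elsewhere. These functions are
orthonormal. Put $g=\sum_{n\ge2}g_n/n$. The primitive of $g_n$ vanishes outside $[1/4,3/4]$ and is bounded by
$2/(\pi2^n)$. Every $f\in\QQ$ satisfies $f(3/4)-f(1/4)\le4\norm f$, so integration by parts gives
$|\ip f{g_n}|\le3\cdot2^{-n}\norm f$. With $M=\max_{t\le T}\norm{X_t}$ and $k_t=X_t-X_{t-1}-\zeta_tg$, we obtain
\[
|\ip{g_n}{k_t}|\ge|\zeta_t|/n-6\cdot2^{-n}M.
\]
Replacing $c$ by $\lambda c$ in \eqref{eq_repair}, squaring, and letting $\lambda\to\infty$ shows that $k_t\in\QQ^*$.
Let $\iota(p)=p$. The Lipschitz constant of $g_n$ is $4\pi2^n$, so $4\pi2^n\iota\pm g_n\in\QQ$. Hence
$4\pi2^n\ip\iota{k_t}\ge|\ip{g_n}{k_t}|$, and
\[
M+\norm{U_T}\ge\ip\iota{X_T-U_T}=\sum_{t=1}^T\ip\iota{k_t}
\ge\frac1{4\pi n2^n}\sum_{t=1}^T|\zeta_t|-\frac{6T}{4\pi4^n}M.
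\]
Choose $n$ with $T^{1/2}\le2^n<2T^{1/2}$. For $T\ge16$ we have $2\le n\le\log_2T$, and the last coefficient is below
$1/2$. This proves \eqref{eq_blowup}.
\end{proof}

\end{document}
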